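\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EQ}{\mathbb{E}_{\mathbb{Q}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\title{\LARGE\bf Loss and recovery of robustness in filter-based feedback stabilization of open quantum systems}
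\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a state feedback that stabilizes a subspace of a finite-dimensional, diffusively monitored quantum system still does so when it is computed from an approximate filter and applied to an imperfectly known system. We prove that it does, provided that a small explicit inflation term is added to the filter. The measurement operators are arbitrary, subject to invariance of the target. The feedback is any regular law (for instance $\mathcal C^2$) that vanishes on the target and makes it globally exponentially stable, in some moment, for the nominal model. The result covers, simultaneously, sufficiently small time-varying errors in all operators, weak coupling to an unmodelled environment of any finite dimension, and fast digital implementation with latency and rounding. Convergence remains almost surely exponential if the errors preserve the target. Otherwise, with a suitably tuned inflation, the long-run distance to the target is at most proportional to the errors, in a moment sense. The inflation cannot be omitted in general. For non-demolition measurements with distinct signals, one control input and a stabilizing feedback vanishing near the target, the nominal filter tolerates all small target-preserving errors if and only if the Voronoi cell of the target signal misses the convex hull of the other signals. This condition fails for every non-extremal spin level, and for every stabilizer code with two or more separately monitored generators.
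\end{abstract}

\section{Introduction}

The state of a continuously monitored quantum system, conditioned on the measurement record, obeys a stochastic master equation~\cite{Bel,BG}. Stabilizing controllers for such systems are usually built in two steps. A state feedback is designed for this equation, see e.g.\ \cite{MvH,TNA,LAM19}. It is then evaluated on the output of a filter, which integrates a copy of the equation in real time.

In practice the filter never equals the conditional state. An error in the initial state is harmless when the filter starts with full rank, by a linearity argument~\cite{ASD}. Errors in the model and in the computation are more serious because they act at all times. Near the target the filter gives exponentially small weights to all other possibilities, and continuity on bounded time intervals does not tell whether these weights remain trustworthy.

Robustness has so far been studied mainly for quantum non-demolition (QND) measurements. Unknown scalar parameters were treated for spin systems in~\cite{LAM21}. Liang and Amini~\cite{LA} extended this to subspaces and several channels, and analysed a simplified filter inspired by~\cite{CSR}. They pointed out that a general proof of the robustness of a stabilizing feedback with respect to approximate filters was missing, and named generic measurement operators as a goal. Later work covers a projection filter~\cite{AMR}, Markovian perturbations that preserve the target~\cite{LOT}, and time-varying perturbations of this kind with a reduced filter~\cite{LD}. The exponential feedback stabilization theorems of~\cite{LOT,LD} assume a QND nominal model, measurement operators known up to scalar factors, and conditions on their spectra. Bounds for more general perturbations are also given in~\cite{LOT}, and a scheme without state filtering is explored in~\cite{FT}. The review~\cite{Rev} lists sampling and delay, non-Markovian dynamics and non-invariant targets among the open problems.

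This paper addresses the question of~\cite{LA} through two results.
\begin{enumerate}
\item \emph{Recovery} (Theorem~\ref{thm:main}). Take any regular feedback that vanishes on an invariant target and makes it globally exponentially stable in some moment. No QND structure is assumed. Add to the filter a term of small size $\kappa$, made of two projections. Then the closed loop tolerates all model errors and all relative filter errors up to a size proportional to $\kappa$. Errors that break the invariance of the target enter through an input-to-state estimate with linear gain, once a second parameter of the filter is matched to their size.
\item \emph{Loss} (Theorem~\ref{thm:voronoi}). Without the added term the margin can be zero, even when the nominal filter is integrated exactly. For QND models with one control and stabilizing feedbacks vanishing near the target, we determine exactly when this happens. The answer depends on the measured signals only, and not on the feedback. The margin is zero for the three-qubit model simulated in~\cite{LA}.
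\end{enumerate}

The two results have a classical analogue. LQG regulators have no guaranteed margin~\cite{Doyle}, and fictitious noise in the Kalman filter can restore one~\cite{DS}. The idea of adding noise to the filter comes from there. The proof is different: it shows that the inflated filter keeps dominating the true state in the operator order, up to a slowly growing factor. This extends the linearity argument of~\cite{ASD} from initial errors to persistent ones. The domination constant, a regularized form of the exponential of the max-relative entropy~\cite{Datta}, then yields a global Lyapunov function for the pair formed by the system and the filter. The proof of Theorem~\ref{thm:main} needs no analysis of spurious equilibria and no support theorem.

\smallskip
Section~\ref{sec:model} describes the nominal model, the actual system and the filters. Section~\ref{sec:main} proves the robustness theorem and gives sufficient conditions for its hypotheses. Section~\ref{sec:exact} treats the filter without inflation, and Section~\ref{sec:ex} gives examples. Section~\ref{sec:conc} concludes. Standard tools are collected in the appendix.

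\smallskip
\textbf{Notations.} The imaginary unit is $\ii$, the identity is $\Id$, and $\|\cdot\|$ is the operator norm. Norms of vectors are written $|\cdot|$. Inequalities between Hermitian operators refer to the operator order. An operator $A$ on $\mathcal H$ is identified with $A\otimes\Id$ on any larger tensor product. We set $[m]:=\{1,\dots,m\}$. Constants $C$ may change from line to line.

\section{Stochastic dynamical model}\label{sec:model}

Let $\dim\mathcal H=N<\infty$ and let $\cS$ be the set of density matrices on $\mathcal H$. Let $P\notin\{0,\Id\}$ be the orthogonal projection on the target subspace. Set
\[
R:=\Id-P,\qquad E(\rho):=\Tr(R\rho)^{1/2},\qquad \cI:=\{\rho\in\cS\,|\,E(\rho)=0\}.
\]
Every $\rho\in\cS$ satisfies
\begin{equation}\label{eq:basic}
\|R\rho\|\le E(\rho),\qquad \mathrm{dist}(\rho,\cI)\le CE(\rho),\qquad \rho\le 2\big(P+E(\rho)^2R\big).
\end{equation}

\subsection{Nominal model and stochastic stability}

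The nominal model has Hamiltonians $H_0,\dots,H_J$ and noise operators $L_1,\dots,L_n$, of which the first $m$ are monitored. A channel $L$ with efficiency $\eta$ is represented by a monitored operator $\sqrt\eta L$ and an unmonitored one $\sqrt{1-\eta}L$. For $v\in\mathbb R^J$ put
\begin{gather*}
K:=-\ii H_0-\tfrac12\sum_kL_k^*L_k,\qquad K^v:=K-\ii\sum_{j\in[J]}v_jH_j,\qquad
\mathcal L^v(\rho):=K^v\rho+\rho K^{v*}+\sum_kL_k\rho L_k^*,\\
a_k(\rho):=\Tr\big((L_k+L_k^*)\rho\big),\qquad \cG_k(\rho):=L_k\rho+\rho L_k^*-a_k(\rho)\rho .
\end{gather*}
Let $Y$ be the $\mathbb R^m$-valued record and $(\cF_t)$ its filtration. Let $\QQ$ be the law under which $Y$ is a standard Wiener process. For a bounded progressively measurable control $v$, denote by $\Phi^v_t$ the positive linear map $\varrho_0\mapsto\varrho_t$ defined by
\begin{equation}\label{eq:lin}
d\varrho=\mathcal L^{v}(\varrho)\,dt+\sum_{k\in[m]}(L_k\varrho+\varrho L_k^*)\,dY_k .
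\end{equation}
For $\varrho_0\in\cS$, let $Z_t:=\Tr\varrho_t$. The conditional state $\rho_t:=\varrho_t/Z_t$ solves
\begin{equation}\label{eq:sme}
d\rho=\mathcal L^v(\rho)\,dt+\sum_{k\in[m]}\cG_k(\rho)\big(dY_k-a_k(\rho)dt\big),
\end{equation}
and $dZ=Z\,a(\rho)\cdot dY$. The physical law $\PP$ of the record has density $Z_t$ with respect to $\QQ$ on $\cF_t$. Under $\PP$, the innovation $W:=Y-\int a(\rho)dt$ is a Wiener process~\cite{BG}. We write $\EE$ for the expectation under the physical law of the system being considered.

Given a feedback $u:\cS\to\mathbb R^J$, the \emph{nominal closed loop} $\sigma_t$ is the solution of~\eqref{eq:sme} with $v_t=u(\sigma_t)$. We make three assumptions.
\begin{itemize}
\item[\textbf{A1}:] $RKP=0$ and $RL_kP=0$ for all $k$.
\item[\textbf{A2}:] $u=0$ on $\cI$, and for all $\rho,\rho'\in\cS$,
\[
|u(\rho)-u(\rho')|\le C\|R(\rho-\rho')\|+C\big(E(\rho)+E(\rho')\big)\|\rho-\rho'\| .
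\]
\item[\textbf{A3}:] There are $q\in(0,\frac12]$ and $C_0,c_0>0$ such that $\EE\,E(\sigma_t)^{2q}\le C_0e^{-c_0t}E(\sigma_0)^{2q}$ for all $\sigma_0\in\cS$ and $t\ge0$.
\end{itemize}

Assumption \textbf{A1} says that the target is invariant when the control is off~\cite{TV}. Assumption \textbf{A3} is global exponential stability in some moment. Proposition~\ref{prop:A3} derives it from mere convergence for a large class of feedbacks. We fix once and for all a time $T$ such that $C_0e^{-c_0T}\le1/64$.

Assumption \textbf{A2} implies $|u|\le CE$. For a feedback vanishing on $\cI$, it holds if $u$ is a Lipschitz function of $R\rho$. This includes every Lipschitz feedback when the target is a pure state, and every Lipschitz function of the populations in a QND model. It also holds if $u\in\mathcal C^2$, since the derivatives of $u$ in directions parallel to $\cI$ vanish on $\cI$ and are therefore bounded by $CE$.

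\subsection{The actual system}

The actual system lives on $\mathcal H\otimes\mathcal E$, where $\mathcal E$ is an unmodelled environment of arbitrary finite dimension. It obeys~\eqref{eq:lin}--\eqref{eq:sme} with Hamiltonians $\tilde H_j(t)$ and finitely many noise operators $\tilde L_k(t)$ on $\mathcal H\otimes\mathcal E$, measurable in $t$. We define $\tilde K$ and $\tilde K^v$ accordingly, and put $L_k=0$ for $k>n$.

\begin{definition}\label{def:plant}
Let $\eps,\delta\in[0,1]$. The actual system is an \emph{$(\eps,\delta)$-perturbation} if, at all times,
\[
\|\tilde K-K\|^2+\sum_{j\in[J]}\|\tilde H_j-H_j\|^2+\sum_k\|\tilde L_k-L_k\|^2\le\eps^2,\qquad
\|R\tilde KP\|^2+\sum_k\|R\tilde L_kP\|^2\le\eps^2\delta^2 .
\]
\end{definition}

The case $\delta=0$ means that the target stays invariant when the control is off. An arbitrary Hamiltonian acting on $\mathcal E$ alone is also allowed, since it disappears in the interaction picture. The initial state on $\mathcal H\otimes\mathcal E$ is arbitrary. From now on, $\rho_t$ and $\varrho_t=Z_t\rho_t$ denote the normalized and unnormalized states of the actual system \emph{reduced to $\mathcal H$}. Their evolution is in general not Markovian.

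\subsection{Inflated and approximate filters}

For $\kappa,\delta\in[0,1]$, set
\[
E_\delta(\rho):=\big(E(\rho)^2+\delta^2\big)^{1/2},\qquad D(\rho):=P+E_\delta(\rho)^2R .
\]
The \emph{inflated filter} is
\begin{equation}\label{eq:infl}
d\bar\rho=\Big[\mathcal L^{u(\bar\rho)}(\bar\rho)+\kappa\big(D(\bar\rho)-\Tr(D(\bar\rho))\,\bar\rho\big)\Big]dt+\sum_{k\in[m]}\cG_k(\bar\rho)\big(dY_k-a_k(\bar\rho)dt\big).
\end{equation}
We write $\cG_0(\bar\rho)$ for the total coefficient of $dt$, and $\bar u:=u(\bar\rho)$. For $\kappa=0$ this is the nominal filter. For $\delta=0$ the weight added outside the target is proportional to the weight already there, so $\cI$ remains invariant.

Let $\bar Z_0=1$ and $d\bar Z=\bar Z\,[a(\bar\rho)\cdot dY+\kappa\Tr (D(\bar\rho))\,dt]$. By It\^o's formula, $\bar Z\bar\rho$ solves~\eqref{eq:lin} with the control $\bar u$ and the additional positive source $\kappa\bar ZD(\bar\rho)\,dt$. The coefficients of~\eqref{eq:infl} are Lipschitz on $\cS$. Hence it has a unique global solution in $\cS$, as in~\cite[Section 3]{MvH}.

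We do not require the controller to solve~\eqref{eq:infl}. It only has to approximate this equation over time $T$, with small relative error.

\begin{definition}\label{def:filter}
Consider a causal controller producing from $Y$ an estimate $\hat\rho_t\in\cS$ and a control $v_t$ with $|v_t|\le1+\max|u|$. It is an \emph{$\eps$-approximation} of~\eqref{eq:infl} if the following holds for each $t\in\{0,T,2T,\dots\}$. Let $\bar\rho$ solve~\eqref{eq:infl} on $[t,t+T]$ with $\bar\rho_t=\hat\rho_t$. Then there is a random variable $\zeta\ge0$ with $\EQ[\zeta^4|\cF_t]\le\eps^4$ such that
\[
\int_t^{t+T}|v_s-u(\bar\rho_s)|\,ds\le\zeta E_\delta(\hat\rho_t),\qquad
-\zeta D(\hat\rho_{t+T})\le\hat\rho_{t+T}-\bar\rho_{t+T}\le\zeta D(\bar\rho_{t+T}).
\]
\end{definition}

This is a property of the controller driven by white noise, and does not involve the actual system. The exact solution of~\eqref{eq:infl} satisfies it with $\zeta=0$. A digital controller is given in Proposition~\ref{prop:digital}.

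\section{Robust stabilization toward target subspaces}\label{sec:main}

\begin{theorem}\label{thm:main}
Assume \textup{\textbf{A1}--\textbf{A3}}. There are constants $\gamma\in(0,1]$ and $C,c>0$, depending only on the nominal model, $u$, $q$ and $T$, with the following property. Let $\kappa\in(0,\gamma]$, $\delta\in[0,1]$ and $\eps=\gamma^2\kappa$. Connect any $\eps$-approximation of~\eqref{eq:infl} to any $(\eps,\delta)$-perturbation. Let $x_0:=E(\rho_0)$, and suppose $y_0:=E_\delta(\hat\rho_0)>0$. Then
\begin{equation}\label{eq:iss}
\EE\,E(\rho_t)^q\le\frac{C}{\sqrt\kappa}\left(\frac{(x_0+y_0)^{1+q}}{y_0}\,e^{-ct}+\delta^q\right),\qquad t\ge0 .
\end{equation}
If $\delta=0$, then $\limsup_{t\to\infty}\frac1t\log E(\rho_t)\le-c/q$ almost surely.
\end{theorem}

\begin{remark}
The constants do not depend on $\dim\mathcal E$, and the rate $c$ does not depend on $\kappa$. The initial estimate need not have full rank. Consider a completely unstructured perturbation, for which the first sum in Definition~\ref{def:plant} is at most $\eps_1^2\le\eps^2$. It is an $(\eps,\eps_1/\eps)$-perturbation. For fixed $\kappa$, the choice $\delta=\eps_1/\eps$ therefore gives $\limsup_t(\EE\,E(\rho_t)^q)^{1/q}\le C_\kappa\eps_1$.
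\end{remark}

The proof has two steps.
\begin{enumerate}
\item (Domination) Over time $T$, the inflation adds to the filter a positive operator which absorbs all the errors.
\item (Contraction) Domination converts expectations under the actual law into expectations under the nominal law, to which \textbf{A3} applies.
\end{enumerate}

\subsection{Estimates on one time window}

We work under $\QQ$ on $[0,T]$, with deterministic initial states. For a process $X$ and a number $b\ge0$, we write $X=O(b)$ if
\[
\big\|\sup\nolimits_{t\le T}|X_t|\,\big\|_{L^r(\QQ)}\le C_rb
\]
for all $r<\infty$. We write $X=O'(b)$ if this holds for all $r<4$. The constants $C_r$ depend only on the nominal model, $u$ and $T$. By H\"older's inequality, $O(b)O(b')=O(bb')$ and $O(b)O'(b')=O'(bb')$. The tools (T1)--(T3) are stated in the appendix. Put
\[
x:=E(\rho_0),\qquad y:=E_\delta(\hat\rho_0)>0,\qquad \lambda:=1+x/y,\qquad S:=D(\hat\rho_0)^{-1/2}=P+y^{-1}R .
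\]
Note that $\delta\le y\le\sqrt2$. For Hermitian $A$, the norm $\|SAS\|$ is equivalent, with absolute constants, to $\|A\|+\|RA\|/y+\|RAR\|/y^2$.

Start both $\bar\rho$ and the nominal closed loop $\sigma$ at $\hat\rho_0$. Let $Z^\sigma:=\Tr\,\Phi^{u(\sigma)}(\hat\rho_0)$. The processes $Z$, $\bar Z$, $Z^\sigma$ and their inverses are $O(1)$, being stochastic exponentials with bounded coefficients.

\begin{lemma}\label{lem:filter}
Assume \textup{\textbf{A1}} and \textup{\textbf{A2}}, and let $\kappa,\delta\in[0,1]$.
\begin{enumerate}
\item[(i)] $E_\delta(\bar\rho)=O(y)$, $1/E_\delta(\bar\rho)=O(1/y)$ and $\bar u=O(y)$.
\item[(ii)] Let $\rho'$ be an adapted $\cS$-valued process with $E(\rho')=O(y)$ and
\[
\rho'_t=\hat\rho_0+\int_0^t\cG_0(\rho')\,ds+\sum_{k\in[m]}\int_0^t\cG_k(\rho')\,dY_k+\mathsf r_t,\qquad S\mathsf rS=O(b).
\]
Then $S(\rho'-\bar\rho)S=O(b)$ and $u(\rho')-\bar u=O(by)$.
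\item[(iii)] $S(\bar\rho-\sigma)S=O(\kappa)$ and $\bar Z-Z^\sigma=O(\kappa)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \textbf{A1}, $RA=RAR$ for $A\in\{\Id,K,L_k\}$. Also $|u(\rho)|\,|\Tr(R[H_j,\rho])|\le CE(\rho)^2$. Hence $|\Tr(R\cG_k(\rho))|\le CE_\delta(\rho)^2$ for $0\le k\le m$. It follows that $E_\delta(\bar\rho)^2/y^2$ is a stochastic exponential with bounded coefficients.

(ii) Let $\Delta:=\rho'-\bar\rho$ and $\mathsf e:=E_\delta(\rho')+E_\delta(\bar\rho)=O(y)$. For $0\le k\le m$, the difference $F:=\cG_k(\rho')-\cG_k(\bar\rho)$ satisfies
\begin{gather*}
\|F\|\le C\|\Delta\|,\qquad \|RF\|\le C\big(\|R\Delta\|+\mathsf e\|\Delta\|\big),\\
\|RFR\|\le C\big(\|R\Delta R\|+\mathsf e\|R\Delta\|+\mathsf e^2\|\Delta\|\big).
\end{gather*}
To see this, note that $\cG_k$ is a sum of terms of three kinds. The first kind is $f(\rho)A\rho B^*$, with $f$ scalar and Lipschitz and $A,B\in\{\Id,K,L_1,\dots,L_n\}$. For these we use $RA=RAR$, $RB=RBR$ and~\eqref{eq:basic}. The second kind is $-\ii u_j(\rho)[H_j,\rho]$. Here we use \textbf{A2}, $|u|\le C\mathsf e$, $\|R[H_j,\rho]R\|\le C\mathsf e$ and $\|R[H_j,\Delta]R\|\le C\|R\Delta\|$. The last term is $\kappa D(\rho)$, whose increment is $\kappa\Tr(R\Delta)R$.

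Three successive applications of (T1) now give $\Delta=O(b)$, $R\Delta=O(by)$ and $R\Delta R=O(by^2)$. The bound on the controls follows from \textbf{A2}.

(iii) The process $\bar\rho$ solves the equation with $\kappa=0$ up to the residual $\mathsf r=\kappa\int[D(\bar\rho)-\Tr(D(\bar\rho))\bar\rho]\,ds$. By (i) and~\eqref{eq:basic}, $S\mathsf rS=O(\kappa)$. Apply (ii) with $\kappa=0$, and then apply (T1) to $\bar Z-Z^\sigma$.
\end{proof}

The next lemma measures what the inflation adds to the filter.

\begin{lemma}\label{lem:infl}
Assume \textup{\textbf{A1}} and \textup{\textbf{A2}}. There is a positive random variable $\chi=O(1)$ such that
\[
\bar Z_T\bar\rho_T\ge\Phi_T^{\bar u}(\hat\rho_0)+\kappa\chi^{-1}S^{-2}.
\]
\end{lemma}

\begin{proof}
Let $G$ be the propagator of (T3) for the control $\bar u$. By (T1), $G^{\pm1}=O(1)$. By \textbf{A1}, the blocks $RG^{\pm1}P$ solve linear equations with zero initial value, forced only by the control term. So $RG^{\pm1}P=O(y)$, and therefore $SG^{\pm1}S^{-1}=O(1)$.

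Apply (T3) to $U:=\bar Z\bar\rho-\Phi^{\bar u}(\hat\rho_0)$. With $A_s:=G_TG_s^{-1}$, we obtain
\[
U_T\ge\kappa\int_0^T\bar Z_s\,A_sD(\bar\rho_s)A_s^*\,ds .
\]
Now $D(\bar\rho_s)\ge\min\{1,E_\delta(\bar\rho_s)^2/y^2\}S^{-2}$ and $A_sS^{-2}A_s^*\ge\|SA_s^{-1}S^{-1}\|^{-2}S^{-2}$. We conclude by Lemma~\ref{lem:filter}(i) and $1/\bar Z=O(1)$.
\end{proof}

We next show that the errors in the actual system are bounded by a small multiple of the same operator $S^{-2}$. Define
\[
X_t:=\Tr(R\varrho_t)^{1/2},\qquad X^0_t:=\Tr\big(R\Phi^0_t(\rho_0)\big)^{1/2}.
\]

\begin{lemma}\label{lem:plant}
Assume \textup{\textbf{A1}} and \textup{\textbf{A2}}. Let an $\eps$-approximation of~\eqref{eq:infl} drive an $(\eps,\delta)$-perturbation, with $\eps>0$. Then $X^0=O(x)$ and $S\Phi^{\bar u}(\rho_0)S=O(\lambda^2)$. Moreover, there is a nonnegative $\vartheta=O'(1)$ such that, for every $\gamma>0$,
\begin{align}
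X&\le X^0+O(y)+\eps\vartheta\,(x+y),\label{eq:X}\\
\varrho_T&\le(1+\gamma)\big(\Phi_T^{\bar u}(\rho_0)+\gamma^{-1}\eps^2\vartheta^2\lambda^2S^{-2}\big).\label{eq:plantdom}
\end{align}
\end{lemma}

\begin{proof}
We use the representation (T2), with one purification $\psi_0$ of the actual initial state. Thus $|R\psi_0|=x$. Let $\tilde\psi$ correspond to the actual operators and the control $v$. Let $\psi$ and $\psi^0$ correspond to the nominal operators and the controls $\bar u$ and $0$. By (T1), all three vectors are $O(1)$, $R\psi^0=O(x)$ and $\psi-\psi^0=O(y)$. Hence $R\psi=O(x+y)$ and $S\psi=O(\lambda)$. This proves the first two claims.

The difference $\Delta:=\tilde\psi-\psi$ solves
\[
d\Delta=\big[\tilde K^{\bar u}\Delta+(\tilde K^{\bar u}-K^{\bar u})\psi\big]dt+\sum_k\big[\tilde L_k\Delta+(\tilde L_k-L_k)\psi\big]dB_k+d\mathsf r ,
\]
where $\mathsf r:=-\ii\sum_j\int(v_j-\bar u_j)\tilde H_j\tilde\psi\,ds=O'(\eps y)$. By (T1), $\Delta=O'(\eps)$. After multiplication by $R$, the coefficients in brackets have total Euclidean norm at most
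\[
C|R\Delta|+C(\eps\delta+|\bar u|)|\Delta|+C\eps\big(|R\psi|+(\delta+|\bar u|)|\psi|\big).
\]
So (T1) gives $R\Delta=O'(\eps(x+y))$, and thus $S\Delta=O'(\eps\lambda)$. By Jensen's inequality,
\[
\vartheta:=(\eps\lambda)^{-1}\,\EQ\big[\sup\nolimits_{t\le T}|S\Delta_t|^2\,\big|\,Y\big]^{1/2}=O'(1).
\]
The triangle inequality for $R\tilde\psi=R\psi^0+R(\psi-\psi^0)+R\Delta$, in the conditional $L^2$ norm, gives~\eqref{eq:X}. Finally,
\[
\tilde\psi\tilde\psi^*\le(1+\gamma)(\psi\psi^*+\gamma^{-1}\Delta\Delta^*),
\]
and the reduction of $\Delta\Delta^*$ to $\mathcal H$ is at most $|S\Delta|^2S^{-2}$. This gives~\eqref{eq:plantdom}.
\end{proof}

The last lemma shows that \textbf{A3} forces a contraction of the \emph{uncontrolled} dynamics near the target. It is needed when the filter is much closer to the target than the system is.

\begin{lemma}\label{lem:open}
Assume \textup{\textbf{A1}--\textbf{A3}}. For all $\tau\in\cI$ and $\rho\in\cS$,
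\[
\EQ\Big[\big(\Tr\,\Phi_T^0(\tau)\big)^{1-q}\,\Tr\big(R\Phi_T^0(\rho)\big)^q\Big]\le\tfrac1{64}E(\rho)^{2q}.
\]
\end{lemma}

\begin{proof}
Start the nominal closed loop at $\sigma_0=(1-s)\tau+s\rho$, with $0<s<1$. Its control $v$ is $O(\sqrt s)$. Written under $\QQ$, assumption \textbf{A3} gives
\[
\EQ\Big[\big(\Tr\,\Phi_T^v(\sigma_0)\big)^{1-q}\,\Tr\big(R\Phi_T^v(\sigma_0)\big)^q\Big]\le\tfrac1{64}s^qE(\rho)^{2q}.
\]
Use $\sigma_0\ge(1-s)\tau$ in the first factor and $\sigma_0\ge s\rho$ in the second. Divide by $s^q$ and let $s\to0$, noting that $\Phi^v-\Phi^0=O(\sqrt s)$ by (T1).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The constants $\beta,\gamma\in(0,1]$ will be chosen below. Let $\kappa\le\gamma$, $\mu:=\gamma\kappa$ and $\eps=\gamma^2\kappa$. Define
\begin{align*}
\Lambda(\rho,\hat\rho)&:=\min\big\{s\ge0\,\big|\,\rho\le s\,(\hat\rho+\mu D(\hat\rho))\big\},\\
V(\rho,\hat\rho)&:=\Lambda(\rho,\hat\rho)^{1/2}\big(E_\delta(\hat\rho)^q+\beta E(\rho)^q\big).
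\end{align*}
Write $\Lambda_t$ and $V_t$ for their values at $(\rho_t,\hat\rho_t)$. We have
\begin{equation}\label{eq:Lambda}
C^{-1}\lambda^2\le\Lambda_0\le2\lambda^2/\mu .
\end{equation}
The lower bound follows by taking traces against $\Id$ and $R$, and the upper bound follows from~\eqref{eq:basic}. Set $\Theta:=1+\vartheta+\zeta/\eps=O'(1)$. Below, $\chi$ denotes nonnegative $O(1)$ variables which may change from line to line. Their bounds do not depend on $\beta,\gamma,\kappa,\delta$.

\smallskip
\emph{Step 1: domination.} Apply the bound $S\Phi^{\bar u}(\rho_0)S=O(\lambda^2)$ of Lemma~\ref{lem:plant} to the initial state $S^{-2}/\Tr S^{-2}$, for which $\lambda\le1+\sqrt N$. This gives $\Phi_T^{\bar u}(S^{-2})\le\chi S^{-2}$. Now insert $\rho_0\le\Lambda_0(\hat\rho_0+\mu S^{-2})$ in~\eqref{eq:plantdom}. Using~\eqref{eq:Lambda}, the inequality $\gamma^{-1}\eps^2\le\gamma\kappa$, and then Lemma~\ref{lem:infl}, we get
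\[
\varrho_T\le(1+\gamma)\Lambda_0\big(\Phi_T^{\bar u}(\hat\rho_0)+\gamma\kappa\chi\Theta^2S^{-2}\big)\le\Lambda_0(1+\gamma\chi\Theta^2)\,\bar Z_T\bar\rho_T .
\]
By Definition~\ref{def:filter}, $\bar\rho_T\le(1+\zeta/\mu)(\hat\rho_T+\mu D(\hat\rho_T))$, where $\zeta/\mu\le\gamma\Theta$. In particular $E_\delta(\hat\rho_T)>0$. Since $\varrho_T=Z_T\rho_T$, it follows that
\begin{equation}\label{eq:dom}
Z_T\Lambda_T^{1/2}\le\Lambda_0^{1/2}(Z_T\bar Z_T)^{1/2}\big(1+\gamma^{1/2}\chi\Theta^{3/2}\big).
\end{equation}

\emph{Step 2: contraction.} Definition~\ref{def:filter} gives $E_\delta(\hat\rho_T)^2\le(1+N\zeta)E_\delta(\bar\rho_T)^2$. Lemma~\ref{lem:filter}(iii) gives $E_\delta(\bar\rho_T)^2=E(\sigma_T)^2+\delta^2+O(\kappa y^2)$. Together with~\eqref{eq:X} and the subadditivity of powers less than one, these yield
\begin{align}
E_\delta(\hat\rho_T)^q&\le E(\sigma_T)^q+\delta^q+\gamma^{q/2}\chi\Theta\,y^q,\label{eq:yT}\\
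E(\rho_T)^q&\le Z_T^{-q/2}(X_T^0)^q+\chi\Theta\,(y^q+\gamma^qx^q).\label{eq:xT}
\end{align}
Choose $\tau\in\cI$ with $\|\hat\rho_0-\tau\|\le Cy$ and let $Z^0:=\Tr\,\Phi^0(\tau)$. By (T1), $Z^\sigma-Z^0=O(y)$. Since $y^{1/2}\le Cy^q$, Lemma~\ref{lem:filter}(iii) gives
\begin{equation}\label{eq:Zs}
\bar Z_T^{1/2}\le(Z^\sigma_T)^{1/2}+\chi\gamma^{1/2},\qquad \bar Z_T^{1/2}\le(Z_T^0)^{1/2}+\chi(\gamma^{1/2}+y^q).
\end{equation}

We now bound $\EE V_T=\EQ[Z_TV_T]$ by multiplying~\eqref{eq:dom} with~\eqref{eq:yT} and with~\eqref{eq:xT}. We use the first bound of~\eqref{eq:Zs} for the main term of~\eqref{eq:yT}, and the second for the main term of~\eqref{eq:xT}. Recall that $E(\sigma)=O(y)$, $X^0=O(x)$ and $x\le1$. The variable $\Theta$ occurs with power at most $5/2$, and $\EQ[\chi\Theta^{5/2}]\le C$. Therefore
\[
\Lambda_0^{-1/2}\,\EE V_T\le I_1+\beta I_2+C_1\delta^q+C_1\beta y^q+C_1\gamma^{q/2}(y^q+\beta x^q),
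\]
where $C_1\ge1$ does not depend on $\beta,\gamma,\kappa,\delta$, and
\[
I_1:=\EQ\big[(Z_TZ^\sigma_T)^{1/2}E(\sigma_T)^q\big],\qquad I_2:=\EQ\big[Z_T^{(1-q)/2}(Z_T^0)^{1/2}(X_T^0)^q\big].
\]
Both $Z_T$ and $Z_T^0$ have $\QQ$-mean one. The Cauchy--Schwarz inequality and \textbf{A3} give
\[
I_1\le\EQ\big[Z_T^\sigma E(\sigma_T)^{2q}\big]^{1/2}\le y^q/8 .
\]
H\"older's inequality with exponents $2/(1-q)$, $2/q$, $2$, and Lemma~\ref{lem:open}, give
\[
I_2\le\EQ\big[(Z_T^0)^{1-q}(X_T^0)^{2q}\big]^{1/2}\le x^q/8 .
\]
Fix $\beta:=1/(8C_1)$, and fix $\gamma$ so that $C_1\gamma^{q/2}\le1/4$. Then $\EE V_T\le\frac12V_0+C_1\Lambda_0^{1/2}\delta^q$.

If $\beta x^q\ge4C_1\delta^q$, the last term is at most $V_0/4$. Otherwise $x\le C\delta\le Cy$, and~\eqref{eq:Lambda} gives $\Lambda_0\le C/\kappa$. In both cases
\begin{equation}\label{eq:drift}
\EE V_T\le\tfrac34V_0+C\kappa^{-1/2}\delta^q .
\end{equation}

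\emph{Conclusion.} By~\eqref{eq:X} and~\eqref{eq:Lambda}, we also have $\EE\sup_{t\le T}E(\rho_t)^q\le C(x+y)^q\le CV_0$. This estimate and~\eqref{eq:drift} are uniform in the initial state on $\mathcal H\otimes\mathcal E$ and in the perturbation. They therefore hold on each window $[\ell T,(\ell+1)T]$, conditionally on $\cF_{\ell T}$. By iteration,
\[
\EE\sup_{\ell T\le t\le(\ell+1)T}E(\rho_t)^q\le C\big(\tfrac34\big)^\ell V_0+C\kappa^{-1/2}\delta^q .
\]
Since $V_0\le C\kappa^{-1/2}\lambda(x+y)^q$, this proves~\eqref{eq:iss} with $c=T^{-1}\log(4/3)$. For $\delta=0$, the almost sure bound follows from Markov's inequality and the Borel--Cantelli lemma. \hfill$\square$

\subsection{Application of Theorem~\ref{thm:main}: sufficient conditions on the feedback and the filter}

Call the target \emph{identifiable} if there is $T_0>0$ such that no pair $\tau\in\cI$, $\rho\in\cS$ with $E(\rho)=1$ satisfies $\Tr(R\Phi^0_{T_0}(\rho))=\Tr\,\Phi^0_{T_0}(\tau)$ almost surely. In words, no uncontrolled state stays orthogonal to the target while producing the same record statistics as a target state.

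\begin{proposition}\label{prop:A3}
Assume \textup{\textbf{A1}} and \textup{\textbf{A2}}. Suppose that $E(\sigma_t)\to0$ in probability for every $\sigma_0\in\cS$.
\begin{enumerate}
\item[(i)] Assumption \textup{\textbf{A3}} holds if, for some $p,T_0>0$,
\[
\limsup_{E(\sigma_0)\to0}\ \EE\,E(\sigma_{T_0})^p/E(\sigma_0)^p<1 .
\]
\item[(ii)] If $|u(\rho)|/E(\rho)\to0$ as $E(\rho)\to0$, then \textup{\textbf{A3}} holds if and only if the target is identifiable.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Choose $r>0$ and $\theta\in(0,1)$ such that $\EE\,E(\sigma_{T_0})^p\le\theta E(\sigma_0)^p$ when $E(\sigma_0)\le r$. Let $\alpha\in(0,1)$. By the supermartingale inequality, the chain $(\sigma_{\ell T_0})_\ell$ started in $\{E<\alpha^{1/p}r\}$ leaves $\{E\le r\}$ with probability at most $\alpha$. For each initial state, there is a time at which the chain lies in $\{E<\alpha^{1/p}r\}$ with probability greater than $1-\alpha$. By Feller continuity, the same time works in a neighbourhood of that state. Compactness then gives
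\[
\sup\nolimits_{\sigma_0}\PP\big(E(\sigma_{\ell T_0})>r\big)\to0\qquad(\ell\to\infty).
\]

Let $\sigma_0\notin\cI$. By the proof of Lemma~\ref{lem:filter}(i), $\log E(\sigma_t)$ has bounded drift and diffusion coefficients. Its mean increment over time $T_0$, starting from $\{E\le r\}$, is at most $p^{-1}\log\theta<0$. Hence there is $T_1$, independent of $\sigma_0$, such that $\Xi:=\log(E(\sigma_{T_1})/E(\sigma_0))$ has mean at most $-1$. The exponential moments of $|\Xi|$ are uniformly bounded. So $\EE e^{2q\Xi}\le1-2q+Cq^2<1$ for small $q$, and the Markov property yields \textbf{A3}.

(ii) Lemma~\ref{lem:open} shows that \textbf{A3} implies identifiability, with $T_0=T$. For the converse, work on $[0,T_0]$ and let $y=E(\sigma_0)\to0$. By Lemma~\ref{lem:filter}(i), $\sup_t|u(\sigma_t)|/y\to0$ in every $L^r(\QQ)$. Hence the vectors $\psi,\psi^0$ of (T2) for the controls $u(\sigma)$ and $0$ satisfy $(\psi-\psi^0)/y\to0$ in $L^2$. Also $Z^\sigma=\Tr\,\Phi^0(\tau)+O(y)$ for some $\tau\in\cI$. By \textbf{A1}, $R\Phi^0(\sigma_0)R$ depends only on $R\sigma_0R$. Consequently the upper limit in (i), with $p=1$, is at most
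\[
\max_{\tau\in\cI,\ E(\rho)=1}\ \EQ\Big[\big(\Tr\,\Phi^0_{T_0}(\tau)\big)^{1/2}\,\Tr\big(R\Phi_{T_0}^0(\rho)\big)^{1/2}\Big].
\]
Both traces have mean at most one. So the expectation is less than one unless they coincide almost surely, which identifiability excludes.
\end{proof}

We now give a digital controller, based on the positivity-preserving scheme of~\cite{RR}. Let $T/h$ be an integer. Let $\xi_{i,k}$ be the increment of $Y_k$ on $[ih,(i+1)h]$, clipped to $[-h^{1/4},h^{1/4}]$. Define
\begin{gather}
F_i:=\Id+hK^{u(\hat\rho^i)}+\sum_{k\in[m]}\xi_{i,k}L_k,\qquad
A_i:=F_i\hat\rho^iF_i^*+h\sum_{k>m}L_k\hat\rho^iL_k^*+h\kappa D(\hat\rho^i),\nonumber\\
\hat\rho^{i+1}:=A_i/\Tr A_i+\mathsf o_i .\label{eq:digital}
\end{gather}
Here $\mathsf o_i$ is any $\cF_{(i+1)h}$-measurable rounding error with $\hat\rho^{i+1}\in\cS$ and $\pm\mathsf o_i\le h^{3/2}D(\hat\rho^i)$. On $[ih,(i+1)h)$, set $\hat\rho_t:=\hat\rho^i$ and $v_t:=u(\hat\rho^{\max\{i-n_0,0\}})$, where $n_0$ is a fixed latency.

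\begin{proposition}\label{prop:digital}
Assume \textup{\textbf{A1}}, \textup{\textbf{A2}} and $E_\delta(\hat\rho^0)>0$. For small $h$, the controller~\eqref{eq:digital} is a $Ch^{1/4}$-approximation of~\eqref{eq:infl}. The constant $C$ and the threshold on $h$ may depend on $n_0$, but not on $\kappa,\delta\in[0,1]$ or on $\hat\rho^0$.
\end{proposition}

\begin{proof}
Let $y_i:=E_\delta(\hat\rho^i)$ and $S_i:=P+y_i^{-1}R$. By \textbf{A1}, \textbf{A2} and~\eqref{eq:basic}, the operators $S_iK^{u(\hat\rho^i)}S_i^{-1}$, $S_iL_kS_i^{-1}$ and $S_i\hat\rho^iS_i$ are bounded by a constant. Moreover $S_iD(\hat\rho^i)S_i=\Id$. Hence, for small $h$ and every record,
\begin{equation}\label{eq:step}
\|S_i(\hat\rho^{i+1}-\hat\rho^i)S_i\|\le Ch^{1/4}.
\end{equation}
Let $\xi'_{i,k}$ be the unclipped increments. They differ from $\xi_{i,k}$ by at most $C_rh^{3/2}$ in $L^r$. Expanding~\eqref{eq:digital} to second order gives
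\[
\hat\rho^{i+1}-\hat\rho^i=h\,\cG_0(\hat\rho^i)+\sum_{k\in[m]}\cG_k(\hat\rho^i)\,\xi'_{i,k}+\mathsf m_i+\mathsf n_i .
\]
Here $\mathsf m_i$ is a linear combination of the centred variables $\xi'_{i,k}\xi'_{i,l}-h\mathbf 1_{k=l}$, with $\cF_{ih}$-measurable coefficients. The conditional $L^r$ norms of $S_i\mathsf m_iS_i$ and $S_i\mathsf n_iS_i$ are at most $C_rh$ and $C_rh^{3/2}$ respectively.

In particular, $y_{i+1}^2/y_i^2-1$ lies in $[-\frac12,\frac12]$, and its conditional mean and second moment are at most $Ch$ in absolute value. Thus $(1+C_rh)^{-i}y_i^r$ is a supermartingale for every real $r$. Condition on the past at the start of a window. The maximal inequality gives $E_\delta(\hat\rho)^{\pm1}=O(y^{\pm1})$ on that window.

The step process $\hat\rho$ then satisfies the hypotheses of Lemma~\ref{lem:filter}(ii) with $b=h^{1/4}$. Indeed, the partial sums of $S(\mathsf m_i+\mathsf n_i)S$ are $O(h^{1/2})$ by Burkholder's inequality. The last incomplete step contributes $O(h^{1/4})$, by the H\"older continuity of $Y$. Therefore
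\[
S(\hat\rho-\bar\rho)S=O(h^{1/4}),\qquad u(\hat\rho)-\bar u=O(h^{1/4}y).
\]
By~\eqref{eq:step} and \textbf{A2}, $|v_t-u(\hat\rho_t)|\le C_{n_0}h^{1/4}E_\delta(\hat\rho_t)$. Finally, $S^{-2}\le\chi D(\hat\rho_T)$ and $S^{-2}\le\chi D(\bar\rho_T)$ with $\chi=O(1)$. These bounds give Definition~\ref{def:filter} with $\zeta=O(h^{1/4})$.
\end{proof}

\section{Stabilization by the filter without inflation}\label{sec:exact}

In this section $\hat\rho$ solves~\eqref{eq:infl} exactly with $\kappa=0$, and $v=u(\hat\rho)$. The nominal model is QND, as in~\cite{LA}:
\[
H_0=\sum_{j=0}^M\omega_jP_j,\qquad L_k=\sum_{j=0}^Ml_{k,j}P_j .
\]
The $P_j$ are nonzero orthogonal projections summing to $\Id$, and $P_0=P$. We assume that the signals $\ba_j:=(2\,\mathrm{Re}\,l_{k,j})_{k\in[m]}\in\mathbb R^m$ are distinct. Then \textbf{A1} holds. The target is identifiable, because the functions $z\mapsto e^{\ba_j\cdot z}$ are linearly independent. Consider the closed Voronoi cell of the target signal and the convex hull of the other signals,
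\[
\mathcal V:=\big\{z\in\mathbb R^m\,\big|\ |z-\ba_0|\le|z-\ba_j|\ \ \forall j\in[M]\big\},\qquad \mathcal C:=\mathrm{conv}\{\ba_1,\dots,\ba_M\}.
\]

\begin{theorem}\label{thm:voronoi}
Consider the above QND model, and assume \textup{\textbf{A2}} and \textup{\textbf{A3}}.
\begin{enumerate}
\item[(i)] Suppose that $\mathcal V\cap\mathcal C\neq\emptyset$ and that $|u|\le CE^{1+2\nu}$ for some $\nu>0$. For every $\eps\in(0,1]$ there is a time-independent $(\eps,0)$-perturbation, without environment, such that
\[
\liminf_{t\to\infty}\EE\,E(\rho_t)^2>0\qquad\text{for all }\hat\rho_0\in\cS\text{ and all }\rho_0>0 .
\]
\item[(ii)] Suppose that $\mathcal V\cap\mathcal C=\emptyset$, that $J=1$, and that $u=0$ on $\{E\le r_0\}$ for some $r_0\in(0,1)$. There is $\eps>0$ such that, for every $(\eps,0)$-perturbation, every initial state and every $\hat\rho_0>0$, the quantity $E(\rho_t)+E(\hat\rho_t)$ tends to zero exponentially, almost surely.
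\end{enumerate}
\end{theorem}

The conditions on $u$ in (i) and (ii) are the hypotheses H1 and H2 of~\cite{LA}, and the second implies the first. For $j\in[M]$, put
\[
\bb_j:=\ba_j-\ba_0,\qquad g_j(z):=\bb_j\cdot(z-\ba_0)-\tfrac12|\bb_j|^2 ,
\]
so that $\mathcal V=\{\max_jg_j\le0\}$. By the minimax theorem, $\mathcal V\cap\mathcal C=\emptyset$ if and only if some convex combination of the $g_j$ is positive on $\mathcal C$. This is assumption A7 of~\cite{LD} at matched gains, used there as a sufficient condition for a reduced filter. The weighted logarithm in the proof of (ii) also comes from that paper. Part (i) shows that, for the nominal filter, the condition is necessary.

Both parts rely on the ratios $w_j:=\Tr(P_j\hat\rho)/\Tr(P\hat\rho)$. Let $w:=\sum_{j\in[M]}w_j$. As long as $w\le1$, equation~\eqref{eq:lin} gives
\begin{equation}\label{eq:w}
w_j(t)=e^{\Xi_j(t)}w_j(0)+\int_0^te^{\Xi_j(t)-\Xi_j(s)}f_j(s)\,ds,\qquad |f_j|\le C|u(\hat\rho)|\,E(\hat\rho),
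\end{equation}
where $\Xi_j(t):=\bb_j\cdot(Y_t-\ba_0t)-\frac12|\bb_j|^2t$.

\begin{proof}[Proof of (i)]
We make the system hop slowly among the non-target sectors, in such a way that its mean signal is closest to $\ba_0$. We may assume $\nu\le1/2$.

Choose a probability vector $\pi$ on $[M]$ with $\sum_j\pi_j\ba_j\in\mathcal V$, and unit vectors $\phi_j=P_j\phi_j$. For small $\eta>0$, replace each monitored operator $L_k$ by $(1-\eta)L_k+\eta l_{k,0}\Id$. Add the unmonitored operators $\sqrt{\eta\pi_i}\,\phi_i\phi_j^*$ for $i,j\in[M]$. This is a $(C\sqrt\eta,0)$-perturbation.

First take $\rho_0=\rho_*:=\sum_j\pi_j\phi_j\phi_j^*$. Without control, $\varrho=\sum_jp_j\phi_j\phi_j^*$, where
\[
dp_i=\eta\Big(\pi_i\sum_jp_j-p_i\Big)dt+p_i\big((1-\eta)\ba_i+\eta\ba_0\big)\cdot dY .
\]
This is the Zakai equation of a Markov chain that is resampled from $\pi$ at rate $\eta$ and observed in white noise. So, under the uncontrolled physical law,
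\[
Y_t/t\to z:=(1-\eta)\sum\nolimits_j\pi_j\ba_j+\eta\ba_0\qquad\text{almost surely.}
\]
Since $g_j$ is affine and $g_j(\ba_0)<0$, we have $\max_jg_j(z)=:-2c<0$. Let $\theta:=c\nu/(2\max_j|\bb_j|)$. Choose $A$ so large that the events
\[
\Omega_t:=\{|Y_s-zs|\le A+\theta s\ \ \forall s\le t\}
\]
have probability at least $3/4$ under this law, for all $t$.

Now close the loop. For $r\in(0,1)$, let $t_*$ be the first time at which $w(t)\ge re^{-ct}$. On $\Omega_t$ we have $\Xi_j(t)-\Xi_j(s)\le C_A-2c(t-s)+c\nu t$ for $s\le t$. Moreover $|f_j|\le Cw^{1+\nu}$. So, on $\Omega_t\cap\{t\le t_*\}$, equation~\eqref{eq:w} gives
\[
w(t)\le C_A\Big(w(0)e^{-ct}+r^{1+\nu}\int_0^te^{-2c(t-s)+c\nu t-c(1+\nu)s}ds\Big)\le C_A'\big(w(0)+r^{1+\nu}\big)e^{-ct}.
\]
Take $r$ small, and then $w(0)\le w_*$ with $w_*>0$ small. The right-hand side is then less than $re^{-ct}$. Since the events $\Omega_t$ decrease with $t$, it follows that $t_*>t$ on $\Omega_t$.

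Let $\tilde\psi$ and $\tilde\psi^0$ be the vectors of (T2) for the actual operators, with the controls $u(\hat\rho_t)\mathbf 1_{t<t_*}$ and $0$. The first control is bounded by $C\sqrt r\,e^{-ct/2}$. Let $\Delta:=\tilde\psi-\tilde\psi^0$. Because $\tilde K^v+\tilde K^{v*}+\sum_k\tilde L_k^*\tilde L_k=0$, It\^o's formula gives
\[
\frac d{dt}\EQ|\Delta_t|^2\le C\sqrt r\,e^{-ct/2}\big(\EQ|\Delta_t|^2\big)^{1/2}.
\]
Hence $\|\Delta_t\|_{L^2}\le C\sqrt r/c$ for all $t$. On $\Omega_t$ the stopped control agrees with the true one up to time $t$. Also $R\tilde\psi^0=\tilde\psi^0$. Therefore, for small $r$,
\begin{equation}\label{eq:trap}
\EE\,E(\rho_t)^2\ge\|\mathbf 1_{\Omega_t}R\tilde\psi_t\|_{L^2}^2\ge\big(\sqrt{3/4}-C\sqrt r/c\big)^2\ge\tfrac12\qquad\text{for all }t .
\end{equation}

Finally, let $\hat\rho_0\in\cS$ and $\rho_0>0$ be arbitrary. By \textbf{A3}, the event $\Omega':=\{w(t_1)\le w_*\}$ has positive $\QQ$-probability for some $t_1$. By (T3), the least eigenvalue $\mathsf l$ of $\varrho_{t_1}$ is positive, and $\varrho_{t_1}\ge\mathsf l\rho_*$. The control depends only on the record, so the later evolution of $\varrho$ is linear and positive. Thus~\eqref{eq:trap} gives
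\[
\EE\,E(\rho_t)^2=\EQ\Tr(R\varrho_t)\ge\tfrac12\EQ[\mathsf l\,\mathbf 1_{\Omega'}]>0\qquad\text{for all }t\ge t_1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
Choose convex weights $\alpha_j$ with $\sum_j\alpha_jg_j\ge g_*>0$ on $\mathcal C$. Then $\bb:=\sum_j\alpha_j\bb_j$ satisfies $\bb\cdot\bb_j\ge g_*$ for every $j\in[M]$. Let $\Omega_*$ be the event that $E(\hat\rho_t)\le r_0$ for all large $t$. We prove convergence on $\Omega_*$, and then that $\PP(\Omega_*)=1$.

\emph{Step 1: convergence on $\Omega_*$.} Let $\xi:=E(\rho)^2$, and write $a(\rho)=\ba_0+\xi(z-\ba_0)$ with $z=z(t)\in\mathcal C$. The drift $\tilde a$ of the record is within $C\eps$ of $a(\rho)$. While $E(\hat\rho)\le r_0$, the control is off and the target is invariant. During this time
\[
d\xi=-\mathsf c\,dt+\xi\,\mathsf s\cdot dW,\qquad d\log w_j=g_j(\tilde a)\,dt+\bb_j\cdot dW ,
\]
where $\mathsf c\ge0$ and $|\mathsf s-(1-\xi)(z-\ba_0)|\le C\eps$. Here $w_j>0$, because $\hat\rho_t>0$ by (T3).

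By stopping, the bounded supermartingale $\xi$ converges and has finite quadratic variation on $\Omega_*$. Since $\ba_0\notin\mathcal C$, its limit is either $0$ or at least $1-C\eps$. In the second case $\tilde a$ is eventually within $C\eps$ of $\mathcal C$. For small $\eps$ this forces $\sum_j\alpha_j\log w_j\to\infty$, which is impossible on $\Omega_*$. Hence $\xi\to0$ on $\Omega_*$. Then $-g_j(\tilde a)$ and $|\mathsf s|$ are eventually bounded below by positive constants. So $w$ and $\xi$ decay exponentially.

\emph{Step 2: local stability.} With the control off, the drift of $\sqrt{w_j}$ is $\sqrt{w_j}\,(g_j(\tilde a)/2+|\bb_j|^2/8)$. This is negative when $\xi$ and $\eps$ are small. Thus $\xi+\sum_j\sqrt{w_j}$ is a supermartingale as long as it is small. Hence there is $r_1>0$, independent of small $\eps$, such that $\PP(\Omega_*|\cF_t)\ge1/2$ whenever
\[
(\rho_t,\hat\rho_t)\in\mathcal U:=\{E(\rho)+E(\hat\rho)<r_1\}.
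\]

\emph{Step 3: reachability for $\eps=0$.} Let $(\rho_0,\hat\rho_0)\in\cS\times\cS$ with $E(\hat\rho_0)\ge r_0$. We claim that $\QQ((\rho_t,\hat\rho_t)\in\mathcal U)>0$ for some $t$.

The control is not identically zero almost surely. Otherwise $E^2$ would be a martingale along the nominal closed loop started at $\hat\rho_0$, contrary to \textbf{A3}. So there are an interval $I$ and an event $\Omega'$ of positive probability on which $u(\hat\rho)\ne0$ throughout $I$.

Let $G$ be as in (T3) and let $\psi\in\mathcal H\setminus\{0\}$. Suppose that $PG_t\psi=0$ on a rational subinterval $I'\subset I$, on an event $\Omega''\subset\Omega'$ of positive probability. Let $\mathcal N$ be the space of all $\phi$ such that $\phi^*G_t\psi=0$ on $I'$, almost surely on $\Omega''$. It is a proper subspace containing the target. For $\phi\in\mathcal N$, the diffusion and drift coefficients of $\phi^*G_t\psi$ vanish on $I'$, almost surely on $\Omega''$. The diffusion coefficients show that $\mathcal N$ is invariant under $L_k^*$ for $k\in[m]$. Since the signals are distinct, it is then invariant under every $P_j$, and so under $K^*$. The drift now shows that it is invariant under $H_1$. Consequently $\mathcal N^\perp$ is invariant for every control and orthogonal to the target. This contradicts \textbf{A3}.

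By (T3), both $\Tr(P\rho_t)$ and $\Tr(P\hat\rho_t)$ are therefore positive on dense open subsets of $I$, almost surely on $\Omega'$. So they are both positive at some fixed time, with positive probability. It remains to prove the claim when they are positive at $t=0$.

Let $G^0_t:=\exp(\sum_{k\in[m]}L_kY_k(t))$. Since the $L_k$ commute, $(G^0)^{-1}\varrho\,(G^{0*})^{-1}$ solves a linear ordinary differential equation whose coefficients are bounded in terms of $|Y|$. The same holds for the unnormalized filter. For $s,h>0$, the event
\[
\big\{\sup\nolimits_{t\le h}|Y_t|\le s|\bb|+1,\quad |Y_h+s\bb|\le1\big\}
\]
has positive probability. Take $h$ small, depending on $s$. On this event, for both states, the ratio of the $j$-th population to the target population at time $h$ is at most $Ce^{\bb_j\cdot Y_h}\le C'e^{-sg_*}$. The constant $C'$ does not depend on $s$. A large $s$ proves the claim.

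\emph{Step 4: uniformity.} At each fixed time, the nominal pair depends continuously, in $\QQ$-probability, on its initial value. By (T1) and (T2), an $(\eps,0)$-perturbation changes $\varrho$ by $O(\eps)$ on bounded time intervals. The set $\mathcal U$ is open and $\cS\times\{E\ge r_0\}$ is compact. So, for small $\eps$, the set $\mathcal U$ is reached from this compact set at one of finitely many times, with $\QQ$-probability bounded below. The same is true under $\PP$, because $1/Z=O(1)$.

By Step 2, $\PP(\Omega_*|\cF_t)$ is bounded below by a positive constant on $\{E(\hat\rho_t)\ge r_0\}$. Outside $\Omega_*$, this event occurs at arbitrarily large rational times. L\'evy's zero--one law gives $\PP(\Omega_*)=1$.
\end{proof}

\section{Examples}\label{sec:ex}

The sets $\mathcal V$ and $\mathcal C$ intersect in each of the following QND models.

\emph{Spin systems.} The operator $J_z$ is monitored and the target is a non-extremal level. Then $\ba_0\in\mathcal C$.

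\emph{Stabilizer codes.} The $m\ge2$ independent generators are monitored separately, with any positive strengths. The signals are the vertices of a box. The midpoint of two neighbours of $\ba_0$ is the centre of a two-dimensional face, and it belongs to $\mathcal V\cap\mathcal C$.

\emph{The three-qubit model of~\cite[Section 5]{LA}.} Up to a scaling of each axis, the signals form the grid $\{\pm1,\pm3\}\times\{\pm1\}$, and $\ba_0=(3,1)$. The point $(2,0)$ is the midpoint of $(1,1)$ and $(3,-1)$. It lies in $\mathcal V=\{z_1\ge2,\ z_2\ge0\}$.

In any of these models, let $u$ be a Lipschitz function of the populations which vanishes on the target and makes the nominal closed loop converge from every initial state. Then $|u|\le CE^2$, and Proposition~\ref{prop:A3} gives \textbf{A3}. By Theorem~\ref{thm:voronoi}(i), the loop built on the nominal filter is defeated by arbitrarily small perturbations that preserve the target, even for $\rho_0=\hat\rho_0=\Id/N$. This does not conflict with~\cite{LA}, where only scalar parameters are perturbed. By Theorem~\ref{thm:main}, the same feedback has a positive margin for every sufficiently small $\kappa>0$.

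\section{Conclusion}\label{sec:conc}

Nominal exponential stability does not make a filter-based quantum feedback loop robust. Under \textbf{A1}--\textbf{A3}, one additional term in the filter does, for general measurement operators and without redesigning the feedback. The margin obtained here depends on the nominal model and has not been optimized, and the moment order $q$ may be small. The theorem applies to any filter that meets Definition~\ref{def:filter}, but it does not by itself construct filters of low dimension. Discontinuous feedback laws, and the protection of information encoded inside the target subspace, remain to be studied.

\appendix
\section{Stochastic tools}

\textbf{(T1) Moment estimate.} Let $B_k$ be independent Wiener processes. Let $X$ take values in a Euclidean space and satisfy
\[
X_t=\mathsf r_t+\int_0^tF_0\,ds+\sum_{k\ge1}\int_0^tF_k\,dB_k,\qquad \sum_{k\ge0}|F_k|^2\le C(|X|+f)^2,
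\]
with all processes adapted. If $\mathsf r$ and $f$ are $O(b)$, then $X=O(b)$. The same holds with $O'$. This follows from the Burkholder--Davis--Gundy inequality and Gronwall's lemma, applied after localization for each $r\ge2$. The constants depend neither on the dimension nor on the number of Wiener processes.

\medskip\noindent
\textbf{(T2) Vector representation} (see~\cite{BG}). Let $B_k:=Y_k$ for $k\in[m]$. Enlarge the probability space with independent $\QQ$-Wiener processes $B_k$, $k>m$. Let $\psi_0$ be a purification of the initial state, and let
\[
d\psi=K^v\psi\,dt+\sum_kL_k\psi\,dB_k ,
\]
where $v$ is bounded and adapted to the record. By It\^o's formula, the solution of~\eqref{eq:lin} is the partial trace of $\EQ[\psi_t\psi_t^*|Y]$ over the purifying space. The same holds for the actual operators. In particular, $\Tr(R\varrho_t)=\EQ[\,|R\psi_t|^2\,|\,Y]$.

\medskip\noindent
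\textbf{(T3) Variation of constants.} Let $G_0=\Id$ and $dG=K^vG\,dt+\sum_{k\in[m]}L_kG\,dY_k$. Then $G$ is invertible, with
\[
dG^{-1}=G^{-1}\Big(\sum_{k\in[m]}L_k^2-K^v\Big)dt-\sum_{k\in[m]}G^{-1}L_k\,dY_k .
\]
Suppose that $U$ solves~\eqref{eq:lin} with an additional source $F\,dt$, where $F\ge0$ and $U_0\ge0$. By It\^o's formula,
\[
\frac d{dt}\big(G^{-1}U(G^*)^{-1}\big)=G^{-1}\Big(\sum_{k>m}L_kUL_k^*+F\Big)(G^*)^{-1}.
\]
Picard iteration shows that $U\ge0$. Hence
\[
U_t\ge G_t\Big(U_0+\int_0^tG_s^{-1}F_s(G_s^*)^{-1}ds\Big)G_t^* .
\]

\end{document}
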